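# Vertex covers of random hypergraphs with large edges: a cascade of replica symmetric phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the minimum vertex cover of a random $\alpha$-uniform hypergraph of average degree $c$, the replica symmetric formula and the linear programming relaxation have been expected to fail together with leaf removal, for all $c>e/(\alpha-1)$. We prove that for large $\alpha$ the formula and the relaxation recover and fail again many times. Fix an integer $d\ge2$, let $\alpha$ be large in terms of $d$, and put $c_d=(e(d-1)!/\alpha)^{1/d}$. Both give the exact limiting cover ratio on a window that begins at order $(\log\alpha/\alpha)^{1/(d-1)}$ and reaches $(1-o(1))c_d$. Both are strictly too small on an interval slightly above $c_d$. The number of times that replica symmetry is lost and restored therefore tends to infinity with $\alpha$.

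---

Finding a smallest set of vertices that meets every edge of a hypergraph is one of the original NP-hard problems [1]. Its linear programming (LP) relaxation gives a lower bound in polynomial time, but in the worst case the bound is off by a factor close to the edge size. Random instances offer a way to ask when such a relaxation can be trusted.

For random graphs, statistical mechanics gives a simple picture. The replica symmetric (RS) solution of Weigt and Hartmann [2] becomes unstable at average degree $e$, exactly where leaf removal begins to leave an extensive core [3,4]. Takabe and Hukushima [5] found the same coincidence for $\alpha$-uniform hypergraphs at $c=e/(\alpha-1)$; see also [6]. They concluded that a solution with broken replica symmetry is needed above this point. They later gave evidence that the LP relaxation fails there too [7].

Regular hypergraphs can behave differently. Mézard and Tarzia [8] found that their RS ground state entropy is positive when the edges are large. This corresponds to the existence of perfect matchings in random regular hypergraphs [9]. For irregular instances, nibble methods [10] give errors that vanish only as the edge size diverges, and the integrality gaps studied in [11] are multiplicative. Neither decides whether the gap is exactly zero at given $\alpha$ and $c$.

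In this Letter we show that, in the ensemble of [5] with large edges, replica symmetry breaks near each of a sequence of thresholds $c_2<c_3<\cdots$ and is restored between them. On all the intervals we treat, the LP relaxation is exact precisely when the RS formula is. Ordinary leaf removal fails on all of them. We first study the RS solution and its instability. We then construct optimal covers, using a modified leaf removal and a rounding lemma that loses only $o(N)$ vertices at fixed edge size.

Let $G_N$ have $N$ vertices, with each $\alpha$-set forming an edge independently with probability $c(\alpha-1)!/N^{\alpha-1}$. Write $r=\alpha-1$. Let $\tau$ be the minimum size of a vertex cover. Let $\tau^*$ be the minimum of $\sum_vx_v$ over $x\ge0$ with $\sum_{v\in a}x_v\ge1$ for every edge $a$. By duality, $\tau^*$ is also the largest total of *prices* $p_a\ge0$ with $\sum_{a\ni v}p_a\le1$ for every $v$. Put

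$$x^{\rm LP}=\limsup_{N\to\infty}\mathsf E\tau^*/N,\qquad x^{\rm IP}=\liminf_{N\to\infty}\mathsf E\tau/N .$$

The limit $N\to\infty$ is always taken first, at fixed $\alpha$ and $c$. One edge changes $\tau$ and $\tau^*$ by at most one. Hence both are concentrated, and we may replace the edges by $M\sim cN/\alpha$ independent uniform $\alpha$-tuples, with $M$ deterministic or Poisson.

The RS order parameter is a law $H$ of cavity fields on $[0,1]$. Let $h_1,h_2,\dots$ be independent with law $H$, and let $F$ be the law of $u=\min(h_1,\dots,h_r)$. Let $S$ be the sum of a Poisson($c$) number of independent copies of $u$. Bars denote tails, so that $\bar F(s)=\mathsf P(u>s)=\bar H(s)^r$. In the limit of infinite chemical potential, the RS grand potential of the lattice gas in [5] gives the cover ratio

$$\Phi(H)=\mathsf E\min(1,S)-\frac{cr}{\alpha}\,\mathsf E\min(h_1,\dots,h_\alpha),\qquad x^{\rm RS}=\max_H\Phi(H).\tag{1}$$

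The maximum exists by weak compactness. The solution in [5] uses only the fields $0$ and $1$. We allow every law, and say that replica symmetry is broken when $x^{\rm RS}<x^{\rm IP}$.

**Theorem.** *Fix an integer $d\ge2$ and put*

$$c_d=\left(\frac{e\,(d-1)!}{\alpha}\right)^{1/d}.$$

*There are $K_d,\varepsilon_d>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_d)$ and every $\alpha\ge\alpha_0(d,\varepsilon)$.*

*(a) If $K_d(\log\alpha/\alpha)^{1/(d-1)}\le c\le(1-\varepsilon)c_d$, then $\tau/N$ and $\tau^*/N$ both converge in probability to $x^{\rm RS}$.*

*(b) If $(1+\varepsilon)c_d\le c\le(1+\varepsilon_d)c_d$, then $x^{\rm LP}\le x^{\rm RS}<x^{\rm IP}$.*

For large $\alpha$, the interval in (b) lies between the windows in (a) for $d$ and $d+1$. This gives the cascade.

**Corollary.** *For every $n$ and all sufficiently large $\alpha$, there are average degrees $e/(\alpha-1)<b_1<b_1'<\dots<b_n<b_n'$ such that the RS formula and the LP relaxation are both exact at each $b_i$ and both fail at each $b_i'$.*

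Taking $d=\lceil1/\gamma\rceil$ also shows that both are exact at $c=\alpha^{-\gamma}$, for every fixed $\gamma\in(0,1)$ and all large $\alpha$.

We use the local limit of $G_N$ [12]. This is the hypertree $\mathbb T$ in which each vertex has Poisson($c$) child edges and each edge has $r$ child vertices. When rooted at an edge, it has $\alpha$ independent branches. Give its vertices and edges independent uniform labels.

A *factor* assigns values to vertices or edges by a measurable, isomorphism-invariant function of the labelled tree. Factors obey the mass transport principle, which justifies double counting. Each bounded factor is an $L^1$ limit of *local rules*. These read finitely many label digits within a bounded radius, and record a vertex above a fixed degree only as oversized. On $G_N$ we evaluate local rules in the universal cover of the incidence graph. After repairing violated constraints, a factor fractional cover or price system thus gives one on $G_N$ of arbitrarily close density.

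**Lemma 1.** *For all $\alpha\ge3$ and $c>0$ we have $x^{\rm LP}\le x^{\rm RS}\le x^{\rm IP}$. Every maximizer of $\Phi$ is a fixed point, meaning that $(1-S)_+$ has law $H$.*

*Proof.* Let $H'$ be the law of $(1-S)_+$. The derivative of $\Phi$ as $\bar F$ moves linearly towards $\bar H'^{\,r}$ is $c\int_0^1(\bar H'^{\,r}-\bar H^r)(\bar H'-\bar H)\,ds$. This is positive unless $H'=H$, which proves the last claim.

For the first inequality we follow the objective method [12]. Give the vertices independent costs $k_v$, uniform on $[1-\epsilon,1]$. By the Schauder–Tychonoff theorem, there is an $H$ for which $(k-S)_+$ has law $H$. It has no atom in $(0,1]$. By Kolmogorov's extension theorem, $\mathbb T$ carries fields

$$h_{v\to a}=\Big(k_v-\sum_{b\ni v,\,b\ne a}u_{b\to v}\Big)_+,\qquad u_{a\to v}=\min_{w\in a\setminus v}h_{w\to a},$$

such that the branches at an edge, with their inward fields, are independent and send fields of law $H$.

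The set $C=\{v:\sum_{a\ni v}u_{a\to v}\ge k_v\}$ is a cover, since in each edge $a$ it contains every minimizer of $h_{v\to a}$. The probability that $v\in C$, given the tree, is then a factor fractional cover. With $h=(k-S)_+$ independent of $u$,

$$(1-\epsilon)\mathsf P(v\in C)\le\mathsf E\min(k,S)-\mathsf E[S;S<k]=\mathsf E\min(k,S)-c\,\mathsf E[u;u<h]\le\Phi(H).$$

The last step uses $\mathsf E[u;u<h]=\frac r\alpha\mathsf E\min_{i\le\alpha}h_i$, which holds because positive fields do not tie. Let $\epsilon\to0$.

For the second inequality we prove a zero-temperature form of the one-step interpolation bound [13]. Draw each field in two stages: first an independent random law on $[0,1]$, called a survey, and then a sample from it. Let $\mathsf E'$ average over the second stage. For $y>0$ put $\langle X\rangle=-y^{-1}\log\mathsf E'e^{-yX}$. We claim that

$$x^{\rm IP}\ge\mathsf E\langle\min(1,S)\rangle-\frac{cr}\alpha\mathsf E\langle\min_{i\le\alpha}h_i\rangle.\tag{2}$$

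Surveys that are point masses then give $x^{\rm IP}\ge x^{\rm RS}$.

Let $(w_\gamma)$ be a Poisson process of intensity $e^{yw}dw$. A state is a pair $(C,\gamma)$ with $C$ a vertex set. A vertex function is $1\{v\notin C\}$ for a uniform $v$. A field function is $h^\gamma$, where the $h^\gamma$ are independent samples from one fresh survey. A term of kind $j$ is the minimum of $j$ vertex functions and $\alpha-j$ field functions, all independent.

For $\theta\in[0,1]$, add to $w_\gamma+|C|$ Poisson numbers of terms of kinds $\alpha,1,0$, with means $\theta cN/\alpha$, $(1-\theta)cN$ and $\theta crN/\alpha$. Let $\mathcal E_\theta$ be the minimum over states. A new term raises this minimum by more than $s$ exactly when each of its functions alone would do so. Let $A(s)$ and $B(s)$ be the conditional probabilities of this for one vertex function and one field function. Then

$$\frac{d}{d\theta}\mathsf E\mathcal E_\theta=\frac{cN}\alpha\,\mathsf E\int_0^1\left(A^\alpha-\alpha AB^r+rB^\alpha\right)ds\ge0 .$$

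Shifting the $w_\gamma$ by independent copies of $X$ translates their intensity by $\langle X\rangle$. So, up to the same additive constant, $\mathsf E\mathcal E_0=N\mathsf E\langle\min(1,S)\rangle$ and $\mathsf E\mathcal E_1=\mathsf E\tau+\frac{crN}\alpha\mathsf E\langle\min_ih_i\rangle$. This proves (2). ∎

We next derive a stability condition of de Almeida–Thouless type. The idea of perturbing the one-step bound is Toninelli's, from the Sherrington–Kirkpatrick model [14].

**Lemma 2.** *Let $H$ be a fixed point with $\Phi(H)=x^{\rm IP}$. For every bounded measurable $f\ge0$ that vanishes outside $[0,1)$,*

$$cr\,\mathsf E\int f(s)f(1-S-s)\,ds\le\int_0^1\frac{f(s)^2}{\bar F(s)}\,ds.\tag{3}$$

*Proof.* Write $h=(1-S)_+$. We have $H\{1\}\ge e^{-c}$, and consequently $H\{0\}>0$.

Let $\nu$ be a finite symmetric measure on pairs $(b,b')\in[0,1]^2$ whose marginal has bounded density with respect to $H$. Use the survey $\frac12(\delta_b+\delta_{b'})$ with weight $\epsilon\,\nu(db,db')$. Otherwise use point masses, chosen so that each field still has law $H$. Expanding (2) at $y=0$ gives

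$$\Gamma:=\mathsf E\operatorname{Var}'\min(1,S)-\frac{cr}\alpha\mathsf E\operatorname{Var}'\min_{i\le\alpha}h_i\ge0 .$$

Now expand in $\epsilon$. For a function $X$ of the fields, let $\partial_iX$ be its difference between the values $b_i$ and $b_i'$ of field $i$. In $\mathsf E\operatorname{Var}'X$, each field contributes $\frac\epsilon4(\partial_iX)^2$, and each unordered pair contributes $-\frac{\epsilon^2}{16}(\partial_i\partial_jX)^2$. Here the distinguished fields are integrated against $\nu$, and the others against $H$. The remainder is $O(\epsilon^3)$.

Since $\min(1,S+u)=\min(1,S)+\min(h,u)$ and $h$ has law $H$, the first-order terms in $\Gamma$ cancel. The sum $S$ contains on average $c\binom r2$ pairs of fields in a common summand and $(cr)^2/2$ pairs in different summands. The second term of $\Gamma$ has weight $cr^2/2$ on pairs. Therefore

$$\Gamma=\frac{cr\epsilon^2}{32}\,(\mathcal A-cr\,\mathcal B)+O(\epsilon^3),$$

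where $\mathcal A$ and $\mathcal B$ are the integrated squares of $\partial_1\partial_2\min_ih_i$ and $\partial_1\partial_2\min(h,u_1+u_2)$. In the latter, field $i$ belongs to $u_i$.

Let $J_i$ be the half-open interval between $b_i$ and $b_i'$. Let $m,m_1,m_2$ be independent minima of $r-1$ fields. In absolute value, the two mixed differences are the lengths of $J_1\cap J_2\cap[0,m)$ and of $\{s\in J_1\cap[0,m_1):h-s\in J_2\cap[0,m_2)\}$. For functions on $[0,1)^2$, extended by zero, define

$$\phi_\nu(s,s')=\nu(s,s'\in J),\qquad\omega(s,s')=\bar H(s\vee s')^{r-1},$$

$$T\phi(s,s')=cr\,\mathsf E\,(\omega\phi)(h-s,h-s').$$

The operator $T$ is bounded and self-adjoint on $L^2(\omega)$, and it preserves positivity. Squaring the lengths gives $\mathcal A=\|\phi_\nu\|^2$ and $cr\mathcal B=(\phi_\nu,T\phi_\nu)$. Hence

$$(\phi,T\phi)\le\|\phi\|^2\tag{4}$$

for $\phi=\phi_\nu$. By monotone convergence, this holds whenever the marginal of $\nu$ is absolutely continuous with respect to $H$.

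That class is closed under sums and under $T$. Indeed $T\phi_\nu=\phi_{\nu'}$, where $\nu'$ is $cr$ times the image of $\nu$ under the random map

$$(b,b')\mapsto\big((h-b\wedge m)_+,\,(h-b'\wedge m)_+\big).$$

Its marginal is absolutely continuous because the law of $S+u$ is absolutely continuous with respect to that of $S$.

Put $\phi_0=\phi_{H\otimes H}\ge2H\{0\}H\{1\}>0$ and $t_n=(\phi_0,T^n\phi_0)\ge0$. Applying (4) to $\sum_{i<n}T^i\phi_0$ gives $\sum_{i<2n}t_i\le2\sum_{i<n}t_i$, so $t_n=O(n)$. Every bounded $\phi\ge0$ is dominated by a multiple of $\phi_0$, so $(\phi,T^{2n}\phi)=O(n)$. Its spectral measure therefore lies in $[-1,1]$, and it satisfies (4).

Finally take $\omega\phi=f(s)1\{|s-s'|<\eta\}$, divide by $2\eta$, and let $\eta\to0$. Since $\bar H^{r-1}\ge\bar F$, this gives (3). ∎

For large $\alpha$ the natural parameter is $\lambda=\alpha c^d/d!$, so that $d\lambda=e(c/c_d)^d$. Let $g(x)=e^{-\lambda x^d}$ and let $q$ be its fixed point. Then $d\lambda q^d=W(d\lambda)$, where $W$ is the Lambert function. In the variable $x^d$, the map $g$ becomes the Karp–Sipser map $x\mapsto e^{-d\lambda x}$. Its iterates from $0$ therefore converge to $q$ when $d\lambda\le e$ [3].

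*Proof of part (b).* Consider any sequence with $\alpha\to\infty$, $\alpha c^{d-1}\to\infty$ and $\lambda$ convergent, and denote the limit again by $\lambda$. We have

$$\frac\alpha c\,\Phi=\int_0^1\left(\alpha\bar F-r\bar F^{\alpha/r}\right)ds-\frac\alpha c\,\mathsf E(S-1)_+ .$$

The function $\alpha x-rx^{\alpha/r}$ is at most $1$ and converges uniformly on $[0,1]$ to $x\log(e/x)$.

Let $F$ now be a subsequential weak limit of maximizers. Since $\max\Phi\ge0$, the contribution of exactly $d$ summands to $S$ forces $F$ to be supported on $[0,1/d]$. For laws on that interval put

$$\Psi(F)=\int_0^{1/d}\bar F\log(e/\bar F)\,ds-\frac\lambda{d+1}\,\mathsf E(u_1+\dots+u_{d+1}-1)_+ .$$

Keeping only the contribution of $d+1$ summands gives $\limsup\frac\alpha cx^{\rm RS}\le\Psi(F)$. Conversely, $\frac\alpha c\Phi\to\Psi$ for each fixed law of $u$ on $[0,1/d]$. Thus $F$ maximizes $\Psi$, and $\frac\alpha cx^{\rm RS}\to\Psi(F)$.

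Put $\bar F'(s)=\exp[-\lambda\mathsf P(u_1+\dots+u_d\ge1-s)]$ for $s<1/d$. The derivative of $\Psi$ towards $F'$ is $\int(\bar F'-\bar F)\log(\bar F'/\bar F)$, so $F'=F$. Set $z_i=1-du_i$, $Z_j=z_1+\dots+z_j$ and $G(t)=\mathsf P(z_1<t)$. Then

$$G(t)=\exp[-\lambda\,\mathsf P(Z_d\le1-t)],\qquad0<t\le1.\tag{5}$$

Let $q_0=G(0+)\le q_1=G(1)$. Equation (5) gives $q_1=g(q_0)$ and $q_0\ge g(q_1)$. Hence $q_0$ and $q_1$ lie between the even and the odd iterates of $g$ from $0$. It follows that $q_0=q_1=q$ if $d\lambda\le e$. It also follows that $\rho=q_1/q_0-1$ tends to zero as $d\lambda\downarrow e$, uniformly over solutions of (5).

Suppose that $x^{\rm RS}=x^{\rm IP}$ along the sequence. Apply (3) to each maximizer, with $f$ the square root of its tail $\bar F$ on $[0,1/d)$ and zero elsewhere. Keep only the case of $d-1$ summands in $S$. These $f$ converge in $L^2$, so their convolution squares converge uniformly. In the limit,

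$$d\lambda\,\mathsf E\int_0^{(1-Z_{d-1})_+}\sqrt{G(t)\,G(1-Z_{d-1}-t)}\,dt\le1.\tag{6}$$

It suffices to show that (5) and (6) are incompatible when $d\lambda-e$ is positive and small.

Put $\beta=d\lambda q_0^d$. If $\rho=0$, the left side of (6) is $\beta=W(d\lambda)>1$. Otherwise let $X,X'$ be independent copies of $z_1$ conditioned on $0<z_1<1$. Then $G(t)=q_0(1+\rho\,\mathsf P(X<t))$, and (5) reads

$$\log\frac{1+\rho}{1+\rho\,\mathsf P(X<t)}=\beta\rho\Big[\mathsf P(X\le1-t)+\frac{d-1}2\rho\,\mathsf P(X+X'\le1-t)+O(\rho^2)\Big].\tag{7}$$

The implied constants depend only on $d$. Letting $t\downarrow0$ gives

$$\beta=1-\frac\rho2-\frac{d-1}2\rho\,\mathsf P(X+X'<1)+O(\rho^2).$$

The leading order of (7) now shows that the distribution functions of $X$ and $1-X$ differ by $O(\rho)$. Therefore $\mathsf EX=\frac12+O(\rho)$, and

$$\mathsf P(X+X'<1)=\mathsf P(X<X')+O(\rho)\le\tfrac12+O(\rho).$$

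So $\beta\ge1-(d+1)\rho/4-O(\rho^2)$. In (6), keep the cases where at most one summand of $Z_{d-1}$ is nonzero. They contribute at least

$$\beta\left[1+d\rho\,\mathsf E(1-X)-O(\rho^2)\right]\ge1+\frac{d-1}4\rho-O(\rho^2).$$

This exceeds $1$ for small $\rho>0$. Choose $\varepsilon_d$ so that the contradiction holds whenever $e<d\lambda\le e(1+\varepsilon_d)^d$. Part (b) follows from compactness of its range of $\lambda$ and Lemma 1. ∎

We turn to part (a), and assume its hypotheses from now on. A *$j$-vertex* is a vertex of degree $j$. A vertex is *large* if its degree exceeds $d$. An edge contains on average $\lambda+o(1)$ large vertices, whereas its mean number of $d$-vertices is

$$D=\alpha e^{-c}c^{d-1}/(d-1)! .$$

We choose $K_d$ so that $D\ge640\log\alpha$. Note that $D/\alpha\to0$. Most edges can thus expect to share a $d$-vertex, at cost $1/d$ each. We first identify the edges that can rely on this.

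Given a set $\mathcal Z$ of edges of $\mathbb T$, call an edge *plain* if it contains no large vertex and all edges meeting it, itself included, lie in $\mathcal Z$. Call $\mathcal Z$ *self-supporting* if each of its edges contains at least $D/40$ $d$-vertices whose other edges are plain. Unions preserve this property. We take $\mathcal Z$ to be the largest self-supporting set, and call its edges *regular*.

The following procedure selects vertices and assigns prices on $\mathbb T$. An edge is covered once one of its vertices is selected. At any moment, a vertex is *active* if it has an uncovered irregular edge or more than $d$ uncovered edges. Steps 1 and 2 adapt the leaf removal of [3,5,15], with the roles of vertices and edges in [5] exchanged.

**Step 1.** Find all *leaves*. A leaf is a $(d+1)$-vertex whose edges are all regular and uncovered, and at least $d$ of whose edges contain no other active vertex.

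**Step 2.** Each leaf tosses a fair coin. Select it if it shows heads and no other leaf sharing an edge with it does. Give price $1/d$ to $d$ of its edges that contain no other active vertex, and price $0$ to its remaining edge.

**Step 3.** Repeat Steps 1 and 2 indefinitely. In the limit, form the components of the incidence graph on uncovered edges and active vertices.

**Step 4.** In each component, select vertices so as to cover all irregular edges at minimum cost. A selected vertex costs $1$, and a regular edge left uncovered costs $1/d$. Price the edges of the component by an optimal solution of the dual LP.

The last step requires the following lemma.

**Lemma 3.** *For large $\alpha$, all components in Step 3 are almost surely finite.*

*Proof.* We may argue along a sequence on which $\lambda$ converges, necessarily to a value below $e/d$. Root $\mathbb T$ at an edge. We classify the other edges using only their descendants.

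An edge is *good* if at least $D/40$ of its child vertices are $d$-vertices with only clean child edges. It is *clean* if it is good, has no large child vertex, and all edges directly below it are good. We take the largest solution, obtained by iterating from "all edges are good". The good edges form a self-supporting set, so they are regular.

Suppose that an edge fails to be good with probability at most $\alpha^{-4}$ at one stage of the iteration. It is then clean with probability $e^{-\lambda}-o(1)\ge e^{-e/d}$. At the next stage, its number of qualifying child vertices is binomial with mean at least $D/20$, even if one specified child is ignored. By the Chernoff bound, the new failure probability is at most $e^{-D/160}\le\alpha^{-4}$. This bound therefore holds in the limit, again even if one child is ignored.

Define two more classes inductively, starting from empty ones:

- An edge is *quiet* if it and all edges directly below it are good, and each of its large child vertices is a $(d+1)$-vertex with a doomed child edge.
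- An edge is *doomed* if it is good and has a *witness*, meaning a child $(d+1)$-vertex whose child edges are all quiet.

We claim that a doomed edge $a$ is eventually covered, and that its first witness $v$ has all its edges uncovered until then. We use induction on the stage at which $a$ is declared doomed.

Suppose that a child edge $b$ of $v$ is covered first, by a leaf $v'\ne v$. Then $v'$ has a doomed child edge $a'$ of an earlier stage. By induction $a'$ contains an active witness. Both $b$ and $a'$ then contain active vertices other than $v'$, so $v'$ is not a leaf. This proves the second assertion.

By induction, all such edges $a'$ are eventually covered. All child vertices of the child edges of $v$ are then inactive. From that time $v$ is a leaf until $a$ is covered, which happens almost surely. This proves the claim.

At each fixed stage, the probabilities of being quiet and of not being doomed equal successive iterates of $g$ from $0$, up to $o(1)$. These iterates converge to $q$. So an edge is not doomed with probability at most $q+o(1)$. The same bound holds for having no witness among $r-1$ specified children.

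An infinite component contains a descending path $a_0,v_1,a_1,v_2,\dots$ of uncovered edges and active vertices. Call $a_i$ *weak* if it fails the test for goodness when $v_{i+1}$ is ignored. If neither $a_i$ nor $a_{i+1}$ is weak, then one of the following holds:

1. The degree of $v_{i+1}$ is at least $d+2$.
2. Some child edge of $v_{i+1}$ off the path is not good.
3. The degree of $v_{i+1}$ is $d+1$, none of its child edges off the path is doomed, and $a_i$ has no witness off the path.

The expected numbers of such steps are at most $O(\alpha c^{d+1})=o(1)$, $\alpha^{-3}$ and $d\lambda q^d+o(1)$, respectively. Since $W(d\lambda)<1$, their sum is at most a constant $\vartheta<1$.

The subtrees off the path at different steps are independent. The expected number of steps out of a weak edge is at most $\alpha^{-3}$. We bound a step into a weak edge, and the final step, by $rc\le\alpha$. Summing over the positions of the weak edges, the expected number of such paths of length $n$ from a given edge is at most

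$$\frac\alpha\vartheta\Big(\vartheta+\frac1{\alpha^2\vartheta}\Big)^n .$$

For large $\alpha$ this tends to zero as $n\to\infty$. ∎

The incidence matrix of a finite tree is totally unimodular. By the Hoffman–Kruskal theorem, the integer optimum in Step 4 therefore equals the total dual price of the component. The dual constraints say that regular edges have price at most $1/d$, and that each active vertex has load at most $1$ within its component. We break ties using the labels, so that the outcome is a factor.

The prices are feasible on all of $\mathbb T$. A selected leaf has load $1$. For any other vertex $v$, the edges covered in Step 2 while $v$ was active have price $0$. If $v$ stays active, Step 4 bounds the rest of its load. Otherwise it has at most $d$ other edges, all regular, each of price at most $1/d$.

Let $C$ be the set of selected vertices and $R$ the set of edges still uncovered. On $\mathbb T$, let sums and cardinalities denote densities per edge. Mass transport gives

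$$\sum_ap_a=|C|+|R|/d.\tag{8}$$

It remains to cover $R$ at cost $1/d$ per edge. Call a $d$-vertex *inner* if all its edges lie in $R$. Every edge of $R$ is regular. Every plain edge lies in $R$, because its vertices are never active. Hence each edge of $R$ contains at least $D/40$ inner vertices.

**Lemma 4.** *For large $\alpha$ there is a factor $x$ on the inner vertices with $0\le x_v\le e^{-2d}$ and $\sum_{v\in a}x_v=1$ for all $a\in R$.*

*Proof.* Put $\eta=1/(640d^2)$, $\sigma=(\eta/(2ed))^2$, $L=5d/\sigma$ and $\theta=1/(5L)$. With high probability, every set $A$ of edges of $G_N$ has two properties.

1. If $|A|\ge\theta M$, then at least $(\theta/2)^dDM/(3d)$ $d$-vertices have all their edges in $A$.
2. If $|A|\le\sigma M$, then at most $\eta D|A|$ $d$-vertices have two or more incidences with $A$.

To see this, condition on the degrees and expose the incidences of the $(1+o(1))DM/d$ $d$-vertices one at a time. Recall that $D/\alpha$ is small. In the first case, each incidence falls in $A$ with conditional probability at least $\theta/2$. For large $D$, the Chernoff bound beats the $2^M$ choices of $A$.

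In the second case the conditional probability is at most $2s$, where $s=|A|/M$. The failure probability is then at most $(2eds/\eta)^{\eta D|A|}\le s^{2|A|}$. Summing over $A$ gives $\sum_{1\le j\le\sigma M}(ej/M)^j=o(1)$. By local approximation, the two properties pass to factor sets of density above $\theta$ and below $\sigma$, respectively.

The functions $a\mapsto\sum_{v\in a}x_v$, with $0\le x\le e^{-2d}$ supported on inner vertices, form a weakly compact convex subset of $L^2$. Suppose that it misses $1_R$. Separation and mass transport give a factor $y$ supported on $R$ with

$$\sum_ay_a>e^{-2d}\,Y,\qquad Y=\sum_{v\ \rm inner}y(v)_+,\qquad y(v)=\sum_{a\ni v}y_a .$$

Normalize so that $\sum_a(y_a)_+=1$. Then $\sum_a|y_a|\le2$ and $Y<e^{2d}$.

For $t\ge L$, the set $A_t=\{|y|>t/(2d)\}$ has density below $\sigma$. An inner vertex with one edge in $\{y>t\}$ and no other edge in $A_t$ has $y(v)>t/2$. By property 2, such vertices have density at least $\frac D{40}|\{y>t\}|-d\eta D|A_t|$. Integrating over $t\ge L$ gives

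$$2Y\ge\frac D{40}\sum_a(y_a-L)_+-4d^2\eta D .$$

If the sum is at least $1/2$, then $Y\ge D/320$. Otherwise $|\{y>1/4\}|\ge1/(4L)>\theta$, and property 1 gives $Y\ge(\theta/2)^dD/12$. Both contradict $Y<e^{2d}$ for large $D$. ∎

The last ingredient rounds small weights with no extensive loss. Combining a second moment with concentration is an idea of Frieze [16], developed for processes on trees in [17]. The conditioning on neighborhoods follows [18]. A *packing* is a set of vertices using at most one of the $\alpha$ slots of each edge.

**Lemma 5.** *Fix $\alpha$, $c$ and $d\ge2$. Suppose that a local rule gives the $d$-vertices weights $x_v\in[0,e^{-2d}]$, with total at most $1$ in each edge. Then with high probability $G_N$ has a packing of $\sum_vx_v-o(N)$ vertices of positive weight.*

*Proof.* By scaling slightly, we may assume that the totals are bounded away from $1$. Given the degrees and labels, $G_N$ is a uniform pairing of the half-edges at vertices with the slots in edges.

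Color each incidence by the two trees hanging from it, truncated as for a local rule, and deep enough to determine the weight of its vertex. Re-pairing within color classes changes none of these trees, by induction on the depth. So, given the colors of all half-edges and slots, the pairing is uniform among those that respect colors. We condition on the colors and ignore those of weight zero.

The *type* of a vertex or edge is its list of colors. There are finitely many types, and with high probability each one that occurs has linear size. Let $\mathcal N$ count packings with the following prescribed statistics. In each vertex type, a fraction $x_v+O(1/N)$ is chosen. In each edge type, a fraction $x_i+O(1/N)$ uses slot $i$, where $x_i$ is the weight of that slot. The slack in the totals lets us round these numbers so that each color has equally many chosen half-edges and slots.

For a pair of such packings, the empirical joint laws define mutual informations. Write $I_a$ for that of the two slots used in the type of $a$, with "none" as an extra value. Write $I_v$ for that of the two indicators in the type of $v$. Write $I_\chi$ for that of the two indicators in a color $\chi$, which has $n_\chi$ incidences.

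Choices at vertices and edges are counted by multinomial coefficients. The probability that the pairing agrees with them is the reciprocal of one multinomial coefficient per color. There are polynomially many joint laws, so Stirling's formula gives

$$\log\frac{\mathsf E\mathcal N^2}{(\mathsf E\mathcal N)^2}\le\max\Big(\sum_\chi n_\chi I_\chi-\sum_vI_v-\sum_aI_a\Big)+o(N).\tag{9}$$

By continuity, we may take the marginals in the maximum to equal the weights exactly.

Let $I_i$ be the mutual information of the two indicators of slot $i$ in a given edge type. We claim that

$$\sum_{i\in a}I_i\le\frac d{d-1}I_a.\tag{10}$$

Put $\psi(\rho)=\rho\log\rho-\rho+1\ge0$. Let $\rho_ix_i^2$ be the probability that both packings use slot $i$. Dropping the other terms from the relative entropy gives $I_a\ge\sum_ix_i^2\psi(\rho_i)$. Applying $\psi(1+z)\le z^2$ to three of the four terms of $I_i$ gives

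$$I_i\le x_i^2\psi(\rho_i)+\frac{2x_i^3}{(1-x_i)^2}(\rho_i-1)^2 .$$

The ratio $\psi(\rho)/(\rho-1)^2=\int_0^1\frac{1-t}{1+t(\rho-1)}dt$ decreases in $\rho$. Also $\rho_i\le1/x_i$ and $\psi(1/x_i)\ge(2d-1)/x_i$. The last term above is therefore at most $\frac2{2d-1}x_i^2\psi(\rho_i)$, which proves (10).

At fixed marginals, mutual information is convex in the joint law. The joint law of a color is an average over its vertices, and also an average over its slots. With (10), this gives

$$\sum_\chi n_\chi I_\chi\le d\sum_vI_v,\qquad\sum_\chi n_\chi I_\chi\le\frac d{d-1}\sum_aI_a .$$

Combining these with weights $1/d$ and $(d-1)/d$ shows that the maximum in (9) is at most zero. Hence $\mathsf P(\mathcal N>0)\ge e^{-o(N)}$.

Switching two pairs changes the largest packing size by at most $2$. By Azuma's inequality, deviations of order $N$ from its mean are exponentially unlikely. The mean is thus at least $\sum_vx_v-o(N)$, and the lemma follows. ∎

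*Proof of part (a).* Approximate $C$, $R$ and the weights of Lemma 4 by local rules. Keep weights only on $d$-vertices whose edges all lie in the approximate $R$, and scale them down wherever an edge total exceeds $1$. Lemma 5 gives a packing that covers $R$ up to an arbitrarily small density, with $d$ edges per vertex.

Add $C$, and one vertex from each edge still uncovered. By (8), the size of this cover exceeds the total of a feasible price system on $G_N$ by an arbitrarily small multiple of $N$. Hence $\limsup\mathsf E\tau/N\le\liminf\mathsf E\tau^*/N$. Lemma 1 identifies the common limit as $x^{\rm RS}$, and concentration completes the proof. ∎

The proof of (b) also evaluates this limit to leading order. For $d\lambda<e$ it showed that $u$ equals $1/d$ with probability $q$ and is zero otherwise. Substituting into $\Psi$ gives, uniformly over the window in (a) as $\alpha\to\infty$,

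$$x^{\rm RS}=\frac c{\alpha d}\left[\frac{W(d\lambda)}{d\lambda}\right]^{1/d}\left(1+\frac{W(d\lambda)}{d+1}+o(1)\right).$$

Apart from the prefactor $c/(\alpha d)$, this is the uncovered fraction found in [5], at edge size $d+1$ and average degree $\lambda$. Each window thus contains a rescaled copy of the original leaf removal transition.

In summary, for large edge size the average degrees at which replica symmetry holds do not form an interval. Neither do those at which the LP relaxation is exact. The two properties are lost together near each $c_d$ and recover together before $c_{d+1}$, and the number of such alternations grows without bound with $\alpha$. This supports the link between replica symmetry and linear programming proposed in [7], and shows that the ordinary leaf removal core governs neither.

Several questions remain open. The theorem gives no explicit $\alpha_0$ and says nothing about small edge sizes such as $\alpha=3$. It does not describe the range between $(1+\varepsilon_d)c_d$ and the next window, which may contain further transitions. Lemma 5 is an existence result, so although the LP finds the optimal value in the windows, we have not given a polynomial-time algorithm that finds the cover. Finally, Lemma 1 shows that exactness of the LP always implies replica symmetry, and we do not know whether the converse holds for all $\alpha$ and $c$.

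---

[1] R. M. Karp, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.

[2] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **84**, 6118 (2000).

[3] R. M. Karp and M. Sipser, in *Proc. 22nd FOCS* (1981), p. 364.

[4] M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[5] S. Takabe and K. Hukushima, Phys. Rev. E **89**, 062139 (2014); arXiv:1301.5769.

[6] B. C. Coutinho, H.-J. Zhou and Y.-Y. Liu, arXiv:1605.00897.

[7] S. Takabe and K. Hukushima, arXiv:1601.04273.

[8] M. Mézard and M. Tarzia, arXiv:0707.0189.

[9] C. Cooper, A. Frieze, M. Molloy and B. Reed, Combin. Probab. Comput. **5**, 1 (1996).

[10] N. Pippenger and J. Spencer, J. Combin. Theory A **51**, 24 (1989).

[11] G. Arpino, D. Dmitriev and N. Grometto, arXiv:2305.05565.

[12] D. Aldous and J. M. Steele, in *Probability on Discrete Structures* (Springer, 2004), p. 1; D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

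[13] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, arXiv:math/0405357.

[14] F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[15] C. Lucibello and F. Ricci-Tersenghi, *The statistical mechanics of random set packing and a generalization of the Karp–Sipser algorithm*, Int. J. Stat. Mech. (2014).

[16] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[17] Á. Backhausz, C. Bordenave and B. Szegedy, *Typicality and entropy of processes on infinite trees*, Ann. Inst. H. Poincaré Probab. Statist. **58** (2022).

[18] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).
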